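# Optimal Convergence Criteria, Orders and Ratios for Iterative Methods under Analytic Majorant Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semi-local convergence theorems are usually derived for one method at a time, and their criteria are only sufficient. This article treats all methods built from values of the operator, its derivatives and integral divided differences, and linear solves with linear combinations of these. The Taylor coefficients at the starting point are assumed to obey a majorant condition, such as Smale's. One explicit equation is shown to be the worst case, over all Banach spaces, for every such method at every step. For a stationary method of order $p\ge2$ that inverts the derivative at each iterate, this gives an exact threshold $s_c$ for the bound $s$ on the first Newton correction. Below $s_c$ the method converges with order $p$ and ratio at most $s/s_c$. Above $s_c$ it breaks down on a finite-dimensional system. The first $n$ steps determine $s_c$ within $O(np^{-n})$. An example shows that this ratio bound does not carry over to real operators under center-Lipschitz and Lipschitz conditions.

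**Keywords:** nonlinear equation; semi-local convergence; convergence order; majorizing sequence; rooted tree

**MSC:** 65J15; 65H10; 47J25; 49M15

## 1. Introduction

Let $\mathcal U,\mathcal V$ be real or complex Banach spaces, and let $\mathcal L$ be a differentiable operator from an open subset of $\mathcal U$ into $\mathcal V$. A semi-local theorem for the equation

$$\mathcal L(x)=0 \tag{1}$$

uses information near a starting point $x_0$ to decide whether a method converges. It should also supply the order $p$ and the ratio $\theta$ in an error bound $C\theta^{p^n}$.

For Newton's method (NM) and a Lipschitz derivative, such a theorem is due to Kantorovich [1], with optimal bounds by Gragg and Tapia [2]. Weaker criteria [3] come from the majorizing sequence

$$t_0=0,\qquad t_1=s,\qquad t_{n+2}=t_{n+1}+\frac{M(t_{n+1}-t_n)^2}{2(1-M_0t_{n+1})}. \tag{2}$$

Argyros, Regmi, Shakhno and Yarmola [4] give conditions under which these criteria yield order two, and they propose to treat other methods likewise.

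For the sequence (2), an elementary argument is available. If its denominators are all positive at $s_0$, induction gives, for $s\le s_0$,

$$t_{n+1}(s)-t_n(s)\le (s/s_0)^{2^n}\bigl(t_{n+1}(s_0)-t_n(s_0)\bigr).$$

Homogeneity arguments of this kind appear in Proinov's theory [5]. They apply to a majorant that has already been constructed by hand. We ask whether the *true worst-case error* of an *arbitrary* method has the same property, and what the weakest valid criterion is.

Both questions are answered here when the constants are measured at the single point $x_0$. Fix a series

$$g(t)=\sum_{k\ge2}\gamma_kt^k,\qquad \gamma_k\ge0,\quad \gamma_2>0,$$

with radius of convergence $R\in(0,\infty]$. Throughout, we assume that $\gamma_k=0$ implies $\gamma_{k+1}=0$, and that $g'(r)=1$ for some $r\in(0,R)$. The conditions are:

**(H1)** $\mathcal L'(x_0)$ is invertible and $\|\mathcal L'(x_0)^{-1}\mathcal L(x_0)\|\le s$, where $s>0$.

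**(H2)** $\mathcal L$ is the sum of its Taylor series on the open ball $B(x_0,R)$, and the multilinear norms satisfy $\|\mathcal L'(x_0)^{-1}\mathcal L^{(k)}(x_0)\|\le k!\,\gamma_k$ for $k\ge2$.

We work with $F(x)=\mathcal L'(x_0)^{-1}\mathcal L(x_0+x)$, so the starting point becomes $0$ and

$$F(x)=x-a-\sum_{k\ge2}A_k(x,\dots,x),\qquad \|a\|\le s,\quad \|A_k\|\le\gamma_k. \tag{3}$$

The $k$-linear maps $A_k$ need not be symmetric, since symmetrization does not increase their norms. Let $\mathcal C(s)$ be the class of all operators (3) on $B(0,R)$, in all Banach spaces.

Put $s_*=r-g(r)$. For $s\le s_*$, let $t_*(s)\le r$ be the least positive solution of $t=s+g(t)$. The iteration $x\mapsto x-F(x)$ started at $0$ then converges to a zero of $F$, denoted by $x^*$. The following result is classical; see [1,6,7].

**Theorem 1.** *If $s\le s_*$, then NM converges to $x^*$ for every $F\in\mathcal C(s)$, and $\|x_n-x^*\|\le t_*(s)-u_n$. Here $u_n$ are the Newton iterates for $t-s-g(t)=0$ with $u_0=0$.*

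Smale's condition [8] is the case $\gamma_k=\gamma^{k-1}$. It gives the constant $\gamma s_*=3-2\sqrt2$ of Wang and Han [9]. Comparison with the scalar equation also works for certain higher-order families [10]. In general, it gives the wrong answer.

**Example 1.** Let $g(t)=t^2$, so that $s_*=1/4$, and consider

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-\beta F'(x_n)^{-1}F(y_n). \tag{4}$$

Take $\beta=-7/2$. For the scalar equation and $0\le t<t_*(s)$, the step is the Newton step multiplied by $1+\beta(s-t+t^2)/(1-2t)^2\in[1/8,1]$. Hence the scalar iterates increase to $t_*(s)$ for every $s\le1/4$. Nevertheless, Theorem 3 shows that (4) fails on $\mathcal C(s)$ whenever $s>2/9$.

We replace the scalar equation by one that is extremal for all the methods of Definition 1. This gives the following results.

- A criterion that keeps the iterates bounded on $\mathcal C(s_0)$ yields the full local order, with ratio $s/s_0$, on $\mathcal C(s)$ for $s<s_0$. Methods with memory are included (Theorem 2).
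- For the stationary methods of Definition 2 with order $p\ge2$, it is enough that the iterates exist. The thresholds for existence, convergence and convergence of order $p$ coincide (Theorem 3).
- Criteria involving finitely many steps approach this threshold geometrically (Theorem 4).
- No method of Definition 1 has a smaller worst-case error than NM after the same number of rounds (Theorem 5).

Several tools are known. Tree expansions of numerical methods go back to Butcher [11]. The description of Newton iterates by Strahler numbers, and the passage from formal to numerical Newton iteration for positive systems, can be found in [12,13]. Exact worst-case analysis of whole families of methods was developed for convex optimization by Drori and Teboulle [14]. Our main step is to regard the tree expansion as an equation of the class itself. For that equation, Banach's perturbation lemma has a converse, and no sign condition on the method is needed.

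Section 2 constructs the extremal equation. Section 3 contains the convergence theorems, Section 4 the examples, and Section 5 the conclusions.

## 2. Majorizations

For $k\ge0$, write

$$F^{(k)}[y,z]=\int_0^1F^{(k)}(y+t(z-y))\,dt.$$

This is $F^{(k)}(y)$ if $y=z$, and it is the integral divided difference if $k=1$. The points $y,z$ are called *nodes*.

**Definition 1.** A *scheme* is a finite or infinite list of instructions, independent of $F$. It starts with the vector $0$ and produces each new vector from earlier ones in one of three ways:

**(R1)** as a real linear combination;

**(R2)** as $F^{(k)}[y,z](v_1,\dots,v_k)$ with $k\ge0$;

**(R3)** as $P^{-1}v$, where $P$ is a finite real linear combination of operators $F^{(k)}[y,z](v_1,\dots,v_{k-1},\cdot)$ with $k\ge1$, and the coefficients of the terms with $k=1$ add up to one.

The scheme *breaks down* if a node lies outside $B(0,R)$ or an operator $P$ is not invertible.

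**Definition 2.** Let $\Phi(F)$ be the last vector of a finite scheme. The corresponding *stationary method* is

$$x_0=0,\qquad x_{n+1}=x_n+\Phi(F_{x_n}),\qquad F_x(h)=F'(x)^{-1}F(x+h). \tag{5}$$

Each step of (5) begins with the inversion of $F'(x_n)$. We regard (5) as an infinite scheme for $F$: the nodes are shifted by $x_n$, each evaluation is followed by a solve with $F'(x_n)$, and each solve takes the form $P^{-1}F'(x_n)v$. The methods of Newton, Traub, Chebyshev, Halley, Ostrowski and Jarratt are all of this type.

We now construct the extremal equation. Let $\mathcal T$ be the smallest set that contains the leaf $\bullet$ and contains the ordered tuple $[\tau_1,\dots,\tau_k]$ whenever $\tau_i\in\mathcal T$ and $\gamma_k>0$. Its elements are ordered rooted trees. The *degree* $|\tau|$ is the number of leaves, and there are finitely many trees of each degree. Define weights by

$$w_s(\bullet)=s,\qquad w_s([\tau_1,\dots,\tau_k])=\gamma_k\prod_iw_s(\tau_i).$$

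Let $\mathcal X$ be the space of all formal real sums $x=\sum x(\tau)\tau$, and put

$$\|x\|_s=\sum_\tau|x(\tau)|\,w_s(\tau),\qquad X_s=\{x\in\mathcal X:\|x\|_s<\infty\}.$$

Since $w_s(\tau)$ is proportional to $s^{|\tau|}$, a sum $x$ with no terms of degree below $m$ satisfies

$$\|x\|_s\le(s/s_0)^m\|x\|_{s_0}\qquad(s\le s_0). \tag{6}$$

This inequality will play the role of the Schwarz lemma.

Extend the brackets multilinearly. Then $\|[v_1,\dots,v_k]\|_s=\gamma_k\prod_i\|v_i\|_s$. Hence the operator

$$U(x)=x-\bullet-G(x),\qquad G(x)=\sum_{k:\,\gamma_k>0}[\underbrace{x,\dots,x}_{k}], \tag{7}$$

considered in the real Banach space $X_s$, belongs to $\mathcal C(s)$.

By induction on the degree, the only zero of $U$ in $\mathcal X$ is $\xi=\sum_\tau\tau$. The iteration $x\mapsto\bullet+G(x)$ started at $0$ produces the sums over trees of bounded height. Their norms are the iterates of $t\mapsto s+g(t)$. Therefore

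$$\|\xi\|_s=t_*(s)\quad(s\le s_*),\qquad \|\xi\|_s=\infty\quad(s>s_*). \tag{8}$$

A *slot* $\omega$ is a bracket of length $k$, with $\gamma_k>0$, that has one empty position and trees in the others. Its degree $|\omega|\ge1$ is the total degree of these trees. Its weight $w_s(\omega)$ is $\gamma_k$ times the product of their weights. A slot acts linearly on $\mathcal X$ by insertion into the empty position.

For the operator $U$, multilinear expansion writes every $P$ in (R3) as

$$P=I-K,\qquad K=\sum_\omega\kappa(\omega)\,\omega.$$

Put $\|K\|_s=\sum_\omega|\kappa(\omega)|w_s(\omega)$. This number bounds the operator norm of $K$ on $X_s$. In particular, $U'(x)=I-G'(x)$ and

$$\|G'(x)\|_s=g'(\|x\|_s). \tag{9}$$

**Lemma 1.** *Suppose $\|K\|_s<\infty$. Then $I-K$ is invertible on $X_s$ if and only if $\|K\|_s<1$.*

**Proof.** Sufficiency is Banach's lemma. Conversely, suppose that the inverse exists and has norm $C$. Fix $N$ and a tree $\sigma$ with $|\sigma|>N$. Since $K$ raises degrees, the equation $z=\sigma+Kz$ has exactly one formal solution, namely

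$$z=\sum_{j\ge0}\ \sum_{\omega_1,\dots,\omega_j}\kappa(\omega_1)\cdots\kappa(\omega_j)\,\omega_1\cdots\omega_j\sigma.$$

Thus $\|z\|_s\le Cw_s(\sigma)$.

The terms of degree at most $|\sigma|+N$ come from the words with $\sum|\omega_i|\le N$. Distinct words of this kind give distinct trees. Indeed, the word is empty exactly when the tree has degree $|\sigma|$. Otherwise exactly one branch at the root has degree above $N$, removing it recovers $\omega_1$, and we continue in that branch. So these terms do not cancel, and

$$\sum_{j\ge0}\ \sum_{|\omega_1|+\dots+|\omega_j|\le N}\ \prod_{i=1}^j|\kappa(\omega_i)|w_s(\omega_i)\le C.$$

Letting $N\to\infty$ gives $\sum_j\|K\|_s^j\le C$. Hence $\|K\|_s<1$. □

Every scheme can be executed formally for $U$ in $\mathcal X$. Derivatives and integrals are taken coefficientwise, and $(I-K)^{-1}=\sum_jK^j$ is a finite sum in each degree. Denote the formal counterpart of a vector $v$ by $\hat v$. It depends neither on $s$ nor on the values of the positive $\gamma_k$.

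Attach to each node the *test function* $\|\hat y\|_s/R$, which is omitted if $R=\infty$. Attach to each solve the test function $\|K\|_s$. List these functions as $Q_1,Q_2,\dots$ in the order of execution, with nodes preceding the instructions that use them. Each $Q_j$ is a power series in $s$ with nonnegative coefficients and no constant term. Its truncation to degrees at most $N$ is denoted by $Q_j^N$.

For $F\in\mathcal C(s)$, define

$$\pi\bullet=a,\qquad \pi[\tau_1,\dots,\tau_k]=A_k(\pi\tau_1,\dots,\pi\tau_k). \tag{10}$$

Then $\|\pi\tau\|\le w_s(\tau)$, so $\pi$ extends to a real-linear map on $X_s$ of norm at most one. The same substitution turns a slot $\omega$ into an operator $\pi\omega$ of norm at most $w_s(\omega)$. Write $\pi K=\sum\kappa(\omega)\pi\omega$.

**Lemma 2.** *The following assertions hold for every scheme.*

*(i) Suppose $Q_i(s)<1$ for all $i<j$. Then, for every $F\in\mathcal C(s)$, the scheme runs up to the $j$th test. Its vectors are $\pi\hat v$ with $\hat v\in X_s$, and its operators are $I-\pi K$. Moreover, $Q_j(s)<\infty$.*

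*(ii) The scheme has no breakdown on $\mathcal C(s)$ if and only if it has none for $U$ in $X_s$. This holds if and only if $Q_j(s)<1$ for all $j$.*

*(iii) For a finite scheme, the values of $s$ in (ii) form an interval $(0,\bar s)$ with $0<\bar s\le\infty$.*

**Proof.** (i) We use induction over the instructions. Rule (R1) commutes with $\pi$.

The vector $G^{(k)}(y)(v_1,\dots,v_k)$ is the sum of all brackets in which $v_1,\dots,v_k$ occupy distinct positions and $y$ occupies the others. Its expansion into trees has total absolute weight at most $g^{(k)}(\|y\|_s)\prod\|v_i\|_s$. This is bounded along any segment in $B(0,R)$. The derivatives of $\sum_mA_m(x,\dots,x)$ are given by the same expansion, with $A_m$ in place of the bracket of length $m$. Hence (R2) produces an element of $X_s$ and commutes with $\pi$.

Leaving one argument empty in this expansion shows that $\|K\|_s<\infty$ in (R3), and that the operator for $F$ is $I-\pi K$. Also $\pi(Kv)=(\pi K)(\pi v)$. If $\|K\|_s<1$, both $I-K$ and $I-\pi K$ are invertible, and $\pi((I-K)^{-1}v)=(I-\pi K)^{-1}\pi v$.

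(ii) If all tests hold, apply (i). Otherwise consider the first test that fails. For $U$ in $X_s$, either a node lies outside $B(0,R)$, or Lemma 1 shows that an operator is not invertible.

(iii) Suppose the first $j-1$ tests hold exactly on an interval of the stated form. By (i), $Q_j$ is finite there. It is therefore continuous and nondecreasing, and it tends to zero as $s\to0$. Adding the condition $Q_j<1$ gives an interval of the same form. □

**Remark 1.** For $s\le s_*$ we have $x^*=\pi\xi$. Suppose that the tests preceding a vector $x_n$ hold at $s$. Lemma 2 gives

$$\max_{F\in\mathcal C(s)}\|x_n-x^*\|=E_n(s):=\|\xi-\hat x_n\|_s=\sum_\tau|1-\hat x_n(\tau)|\,w_s(\tau), \tag{11}$$

and $U$ attains the maximum. Likewise, the largest possible value of $\|x_{n+1}-x_n\|$ is $\|\hat x_{n+1}-\hat x_n\|_s$. The partial sums of these numbers form the smallest majorizing sequence starting at zero.

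Let $p_n$ be the lowest degree occurring in $\xi-\hat x_n$. By (11), it is the largest exponent for which the worst-case error of $x_n$ is $O(s^{p_n})$ as $s\to0$. The *order* of a stationary method is $p=p_1$. The next lemma shows that these numbers are finite.

Assign to each vector of a scheme a *depth*, which counts the rounds needed to compute it:

- The initial vector has depth zero.
- In (R1), the depth is the largest depth of the terms.
- In (R2), it is one more than the largest depth of the nodes and arguments.
- In (R3), it is the larger of the depth of $v$ and one more than the largest depth of the vectors defining $P$.

Thus a round may contain any number of evaluations and solves, and the $m$th Newton iterate has depth $m$.

The Strahler number $S(\tau)$ is defined as follows. Put $S(\bullet)=1$. If $m=\max_iS(\tau_i)$, then $S([\tau_1,\dots,\tau_k])$ equals $m+1$ when the maximum is attained at least twice, and $m$ otherwise. Part (i) below is known [12,13].

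**Lemma 3.** *Let $\xi_m$ be the sum of all trees with $S(\tau)\le m$.*

*(i) The $\xi_m$ are the formal Newton iterates, and $\|\xi_m\|_s=u_m$ for $s\le s_*$.*

*(ii) If $v$ has depth at most $m$, then $\hat v(\tau)=0$ whenever $S(\tau)>m$.*

**Proof.** (i) A tree other than $\bullet$ has $S\le m+1$ in exactly two cases. Either all its branches have $S\le m$, or one has $S=m+1$ and the others have $S\le m$. Hence

$$\xi_{m+1}=\bullet+G(\xi_m)+G'(\xi_m)(\xi_{m+1}-\xi_m),$$

which is the Newton step for $U$. All terms are nonnegative, so taking norms gives the scalar Newton step.

(ii) A bracket of trees with $S\le m-1$ has $S\le m$. Inserting a tree with $S\le m$ into a slot made of trees with $S\le m-1$ also gives $S\le m$. These facts cover (R2) and the series $\sum_jK^jv$ in (R3). The claim follows by induction over the instructions. □

For the rest of this section, fix a stationary method of order $p\ge2$. Define $c>0$ by

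$$E_1(s)=c^{p-1}s^p+O(s^{p+1}). \tag{12}$$

**Lemma 4.** *We have $p_n=p^n$. The part $\ell_n$ of $\xi-\hat x_n$ of degree $p^n$ satisfies $\|\ell_n\|_s=c^{-1}(cs)^{p^n}$.*

**Proof.** The claim holds for $n=0$, since $\ell_0=\bullet$. Assume it for $n$, and put $x=\hat x_n$. Expand

$$U_x(h)=h-d-\sum_kB_k(h,\dots,h),\qquad d=-U'(x)^{-1}U(x).$$

Here $U'(x)B_k(h_1,\dots,h_k)$ is the sum of all brackets that contain $h_1,\dots,h_k$ in this order and have $x$ in the other positions. By the assumption on the vanishing of the $\gamma_k$, only indices with $\gamma_k>0$ occur. For homogeneous arguments, $B_k(h_1,\dots,h_k)$ equals $[h_1,\dots,h_k]$ plus terms of higher degree.

Define $\pi_x$ by (10), with $d$ and $B_k$ in place of $a$ and $A_k$. It does not lower degrees, so it extends to $\mathcal X$. The computation of Lemma 2(i), now with finite sums in each degree, gives $\pi_x\hat x_1=\Phi(U_x)$ and $U_x\circ\pi_x=\pi_x\circ U$. The formal zero of $U$ is unique, so

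$$\pi_x\xi=\xi-\hat x_n,\qquad \pi_x(\xi-\hat x_1)=\xi-\hat x_{n+1}. \tag{13}$$

The first identity shows that the lowest part of $d$ is $\ell_n$. By the second, $\xi-\hat x_{n+1}$ has no terms of degree below $p^{n+1}$. Its part of that degree is obtained by replacing every leaf in $\ell_1$ by $\ell_n$.

No terms cancel in this substitution. In each resulting tree, the inserted trees are exactly the subtrees of degree $p^n$ formed by a vertex and its descendants, because degrees increase strictly towards the root. Therefore $\|\ell_{n+1}\|_s=c^{p-1}\|\ell_n\|_s^p$, which completes the induction. □

We also need a local estimate with explicit dependence on the distance to the singular case.

**Lemma 5.** *There is a constant $C_1\ge2$, depending only on the method and $g$, with the following property. Let $s<s_*$, $\delta=r-t_*(s)$ and $F\in\mathcal C(s)$. If $e=\|x-x^*\|\le\delta/C_1$, then the step from $x$ has no breakdown, and its result $x^+$ satisfies*

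$$\|x^+-x^*\|\le(C_1e/\delta)^{p-1}e. \tag{14}$$

**Proof.** Let $e\le\delta/2$. Then $\|x\|\le r-\delta/2$, so $1-g'(\|x\|)\ge\gamma_2\delta$. Thus $F'(x)$ is invertible, and for $k\ge2$ the $k$th Taylor coefficient of $F_x$ has norm at most

$$\frac{g^{(k)}(r)}{k!\,\gamma_2\delta}\le(b/\delta)^{k-1}.$$

The constant $b$ depends only on $g$, since $r<R$ and $\delta\le r$. We take it so large that $r/b<R-r$.

Put $\mu=\delta/b$ and $\tilde F(h)=F_x(\mu h)/\mu$. This operator has the form (3) for the majorant $\tilde g(t)=\sum_{\gamma_k>0}t^k$. It has the zero $(x^*-x)/\mu$.

Suppose that $e/\mu$ is below a sufficiently small constant. Then $\|\tilde F(0)\|\le e/\mu+\tilde g(e/\mu)\le2e/\mu$. The zero just mentioned is the distinguished zero of $\tilde F$, because $\tilde F$ is injective on the ball where $\tilde g'(\|h\|)<1$.

The majorants $g$ and $\tilde g$ have the same trees and the same formal vectors. By Lemma 2(iii), (6) and (11), $\Phi(\tilde F)$ is defined and has error at most $C(e/\mu)^p$. The corresponding nodes for $F$ lie in $B(0,R)$: either $R=\infty$, or they are within $\mu<R-r$ of $x$. Finally, (R1)–(R3) commute with scaling, so $\Phi(F_x)=\mu\Phi(\tilde F)$. This gives (14) for a sufficiently large $C_1$. □

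## 3. Semi-Local Convergence

The first theorem applies to any scheme. In particular, the steps may vary with $n$ and may use earlier iterates.

**Theorem 2.** *Let $\{x_n\}$ be a sequence of vectors of a scheme, with $p_n\to\infty$. Suppose that, for every real $F\in\mathcal C(s_0)$, there is no breakdown and $\{x_n\}$ is bounded. Then $s_0\le s_*$, and these sequences have a common bound $\rho$. For any such $\rho$, any $s\le s_0$ and any real or complex $F\in\mathcal C(s)$,*

$$\|x_n-x^*\|\le E_n(s)\le(s/s_0)^{p_n}E_n(s_0)\le2\rho\,(s/s_0)^{p_n}. \tag{15}$$

**Proof.** Apply the hypothesis to $U$ in $X_{s_0}$. Then $\sup_n\|\hat x_n\|_{s_0}$ is finite, and by Lemma 2 it is the least common bound. Since $p_n\to\infty$, the sums $\hat x_n$ tend to $\xi$ coefficientwise. Fatou's lemma gives $\|\xi\|_{s_0}\le\rho$. Thus $s_0\le s_*$ by (8), and $E_n(s_0)\le2\rho$. Now use (6) and (11). □

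For a stationary method, define

$$s_c=\sup\{s:\text{the method has no breakdown on }\mathcal C(s)\}=\sup\{s:Q_j(s)<1\text{ for all }j\}.$$

**Theorem 3.** *Consider a stationary method (5) of order $p\ge2$, with $c$ given by (12). Then $0<s_c\le\min\{s_*,1/c\}$, and the following assertions hold.*

*(i) If $s<s_c$, the method converges for every $F\in\mathcal C(s)$, and*

$$\|x_n-x^*\|\le E_n(s)\le2r\,(s/s_c)^{p^n}. \tag{16}$$

*For the operator (7), the first inequality is an equality for every $n$.*

*(ii) If $s<s_c$, the worst-case ratio $\theta(s)=\lim_nE_n(s)^{1/p^n}$ exists, and $cs\le\theta(s)\le s/s_c$.*

*(iii) If $s>s_c$, the method breaks down for a polynomial operator of $\mathcal C(s)$ in a finite-dimensional real space with the 1-norm.*

*(iv) Let $s=s_c$. If $s_c<s_*$, the method breaks down or diverges for (7). If $s_c=s_*$, then either it breaks down for (7), or $E_n(s_*)\ge rq^n$ for some $q>0$ and all $n$.*

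**Proof.** For small $s$, Lemma 5 applies at $x_0=0$ and then at every later iterate. Hence $s_c>0$.

Let $s_0<s_c$. Each $U'(\hat x_n)$ is invertible on $X_{s_0}$. By Lemma 1 and (9),

$$\|\hat x_n\|_{s_0}<r. \tag{17}$$

By Lemmas 2 and 4, Theorem 2 applies with $\rho=r$ and $p_n=p^n$. It gives $s_0\le s_*$ and $c^{-1}(cs_0)^{p^n}\le E_n(s_0)\le2r$. Hence $cs_0\le1$. Letting $s_0\to s_c$ proves the bounds on $s_c$, and (15) gives (i).

(ii) For large $n$, Lemma 5 applies to the iterates for $U$. It shows that $(C_1E_n(s)/\delta)^{1/p^n}$ is eventually nonincreasing, so the limit exists. Its bounds follow from Lemma 4 and (16).

(iii) Each $Q_j$ takes the value one at most once. The classes $\mathcal C(s)$ increase with $s$. After decreasing $s>s_c$ slightly, we may therefore assume that no test function equals one at $s$. The first failing test then satisfies $1<Q_j(s)<\infty$. Choose $N$ with $Q_j^N(s)>1$.

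Take the real space whose basis consists of the trees of degree at most $N$ and one further vector $h$. Use the weighted 1-norm with weights $w_s(\tau)$ and $\|h\|=1$. Put $a=\bullet$, and define $A_k$ on tuples of basis vectors as follows:

- A tuple of trees of total degree at most $N$ is sent to its bracket, provided that $\gamma_k>0$.
- A slot $\omega$ with $|\omega|\le N$, completed by $h$, is sent to $\nu(\omega)w_s(\omega)h$, where $|\nu(\omega)|\le1$ is chosen below.
- Every other tuple is sent to zero.

Then $\|A_k\|\le\gamma_k$, and $A_k=0$ for $k>N+1$. The map $\pi$ is truncation to degrees at most $N$. By Lemma 2(i), the method reaches the $j$th test.

If this test concerns a node, take $\nu=0$. The node has norm $RQ_j^N(s)>R$. If it concerns a solve, take $\nu(\omega)=\operatorname{sign}\kappa(\omega)/Q_j^N(s)$. Then $(I-\pi K)h=0$. In both cases the method breaks down. Rescaling the basis turns the norm into the standard 1-norm.

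(iv) Suppose that $s_c<s_*$ and that the iterates for $U$ exist and converge in $X_{s_c}$. Their limit is $\xi$, so $E_n(s_c)<(r-t_*(s_c))/C_1$ for some $n$. By Lemma 2(iii) and continuity, the first $n$ steps exist and this inequality holds for some $s\in(s_c,s_*)$. Lemma 5 excludes any later breakdown, contrary to the definition of $s_c$.

Now let $s=s_c=s_*$. Since $2\gamma_2\le g''\le g''(r)$ on $[0,r]$,

$$r-u_{m+1}=\frac{\int_{u_m}^r(g'(t)-g'(u_m))\,dt}{g'(r)-g'(u_m)}\ge\frac{\gamma_2}{g''(r)}\,(r-u_m).$$

The depth of $x_n$ is at most $m_0n$ for a fixed integer $m_0$. Lemma 3 gives $E_n(s_*)\ge r-u_{m_0n}$. The assertion follows with $q=(\gamma_2/g''(r))^{m_0}$. □

The definition of $s_c$ involves infinitely many tests. We now replace them by finitely many. For $n\ge1$, let $Q_1,\dots,Q_J$ be the tests up to and including the inversion of $F'(x_n)$, so that $J=O(n)$. Put $N=p^n$ and

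$$s_n=\sup\{s\le s_*:Q_j(s)<1\text{ for }j\le J\},\qquad \sigma_n=\max\{s\le s_*:Q_j^N(s)\le1\text{ for }j\le J\}.$$

Clearly $s_c\le s_n\le\sigma_n$.

**Theorem 4.** *For a stationary method of order $p\ge2$, there is a constant $C$, depending only on the method and $g$, such that*

$$s_n-Cnp^{-n}\le s_c\le s_n. \tag{18}$$

*If $g$ is a rational function, then also*

$$\sigma_n-Cn^2p^{-n}\le s_c\le\sigma_n. \tag{19}$$

**Proof.** Put $\varepsilon=Dnp^{-n}$ and $\lambda=1-\varepsilon$, where the constant $D\ge1$ is chosen below. We may assume $\varepsilon\le1/2$, since the other values of $n$ are covered by increasing $C$. Note that $\lambda^N\le\exp(-Dn)$.

Let $s=\lambda s_n$. Inequality (17) holds for this $n$ and every $s_0<s_n$. Hence (6) gives $E_n(s)\le2r\exp(-Dn)$. Applied to $\xi$, (6) also gives $t_*(s)\le\lambda r$, so $\delta\ge\varepsilon r$. If $D\ge\max\{2C_1,\log p\}$, then $E_n(s)\le\delta/C_1$. By Lemma 5, no later step breaks down. Thus $s_c\ge\lambda s_n$, which proves (18).

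Now let $g$ be rational. We claim that there are constants $C_2,b\ge1$, independent of $j$ and $\varepsilon$, such that for $s\le s_*$

$$Q_i(s)\le1-\varepsilon/2\ \text{ for all }i<j\quad\Longrightarrow\quad Q_j(s)\le C_2\varepsilon^{-b}. \tag{20}$$

Let $\hat x_m$ be the last iterate whose derivative was inverted before test $j$, or $0$ if there is none. Its norm is below $r$. The quantity in test $j$ is computed from $\hat x_m$ by a bounded number of instructions. Each solve multiplies norms by at most $2/\varepsilon$. If $R<\infty$, the nodes already tested have norm at most $(1-\varepsilon/2)R$, where the required derivatives of $g$ are bounded by a constant times a power of $1/\varepsilon$. If $R=\infty$, then $g$ is a polynomial. In either case each instruction preserves polynomial bounds in $1/\varepsilon$. This proves (20).

Since $\varepsilon\ge p^{-n}$, we can choose $D$, independently of $n$, so that $C_2\varepsilon^{-b}\exp(-Dn)\le\varepsilon/2$. We show by induction that $Q_j(\lambda^j\sigma_n)\le1-\varepsilon/2$ for $j\le J$. If this holds for smaller indices, then (20) applies at $s=\lambda^{j-1}\sigma_n$. Splitting the series at degree $N$ gives

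$$Q_j(\lambda s)\le\lambda Q_j^N(s)+\lambda^NQ_j(s)\le1-\varepsilon+\varepsilon/2.$$

Consequently $s_n\ge\lambda^J\sigma_n\ge(1-J\varepsilon)\sigma_n$. Together with (18), this proves (19). □

**Remark 2.** Estimate (19) covers polynomial majorants and Smale's condition. Suppose, in addition, that the coefficients of $g$ and of the scheme are rational. Then $\sigma_n$ is an algebraic number obtained by a finite calculation with trees of degree at most $p^n$. Hence $s_c$ is a computable real number.

The next result compares different methods.

**Theorem 5.** *Let $s\le s_*$, and let $v$ be a vector of depth at most $m$ in a scheme that has no breakdown on $\mathcal C(s)$. Then*

$$\max_{F\in\mathcal C(s)}\|v-x^*\|\ge t_*(s)-u_m.$$

*The $m$th Newton iterate attains equality.*

**Proof.** By Lemma 3(ii), every tree with $S(\tau)>m$ has coefficient one in $\xi-\hat v$. Hence $\|\xi-\hat v\|_s\ge\|\xi-\xi_m\|_s=t_*(s)-u_m$. Apply (11) and Theorem 1. □

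Finally, the equality $s_c=s_*$ can often be read off from a single step. Inequalities between formal sums are understood coefficientwise.

**Proposition 1.** *Consider a stationary method of order $p\ge2$ with $0\le\hat x_1\le\bullet+G(\hat x_1)$. Suppose that all coefficients of the nodes and of the operators $K$ in its first step have modulus at most one. Then $s_c=s_*$. For $s<s_*$, the scalar equation $t-s-g(t)=0$ attains every error bound $E_n(s)$.*

**Proof.** We show by induction that $\hat x_n\ge0$ and $-U(\hat x_n)\ge0$. By induction on the degree, these inequalities imply $\hat x_n\le\xi$.

They hold for $n=0$. Assume them for $x=\hat x_n$, and use the notation of Lemma 4. The operator $U'(x)^{-1}=\sum_jG'(x)^j$ preserves nonnegativity. The vector $U'(x)d$ and the maps $U'(x)B_k$ have nonnegative coefficients. Therefore $\pi_x$ and $U'(x)\pi_x$ preserve nonnegativity, and

$$\hat x_{n+1}=x+\pi_x\hat x_1\ge0,\qquad -U(\hat x_{n+1})=U'(x)\pi_x\bigl(-U(\hat x_1)\bigr)\ge0.$$

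A node $\hat y$ of the first step becomes $x+\pi_x\hat y$. By (13), this is dominated in modulus by $x+\pi_x\xi=\xi$. An operator $I-K$ of the first step becomes

$$I-G'(x)-\sum_\omega\kappa(\omega)\,U'(x)\pi_x\omega.$$

Each $U'(x)\pi_x\omega$ is a nonnegative combination of slots. The slot coefficients are therefore dominated in modulus by those obtained when every $\kappa(\omega)$ equals one. In that case $K=G'(\xi)$, and the displayed operator is $U'(x)U_x'(\pi_x\xi)=I-G'(\xi)$. Here we use that an operator determines its slot coefficients, as is seen by applying it to trees of large degree.

Thus every test is at most $\max\{t_*(s)/R,\ g'(t_*(s))\}$, which is less than one for $s<s_*$. For the scalar equation, $\pi\tau=w_s(\tau)$. Since $\xi-\hat x_n\ge0$, its error equals $E_n(s)$. □

## 4. Numerical Examples

**Example 2.** Let $\chi_k=[\bullet,\dots,\bullet]$ have $k$ leaves. Let $L_k$ be the sum of the $k$ slots of length $k$ whose filled positions are leaves. Then $G(\bullet)=\sum\chi_k$ and $G'(t\bullet)=\sum t^{k-1}L_k$. Put $d=-F(0)$. Each method in Table 1 has $\hat x_1=\bullet+z$, where

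$$z=\sum_kb_k\chi_k+Kz,\qquad K=\sum_k\kappa_kL_k.$$

**Table 1.** First steps of some classical methods [15–17].

| Method | $\Phi(F)$ | $b_k$ | $\kappa_k$ |
|---|---|---|---|
| Traub | $d-F(d)$ | $1$ | $0$ |
| Midpoint | $F'(d/2)^{-1}d$ | $k2^{1-k}$ | $2^{1-k}$ |
| Chebyshev–Halley, $0\le\alpha\le1$ | $d-\frac12\bigl(F'(0)+\alpha F''(0)d\bigr)^{-1}F''(0)(d,d)$ | $1$ if $k=2$, else $0$ | $\alpha$ if $k=2$, else $0$ |
| Ostrowski | $d-\bigl(2F'[0,d]-F'(0)\bigr)^{-1}F(d)$ | $1$ | $2/k$ |
| Jarratt | $\frac12d+\frac12\bigl(\frac32F'(2d/3)-\frac12F'(0)\bigr)^{-1}d$ | $\frac k2(2/3)^{k-2}$ | $(2/3)^{k-2}$ |

All the numbers $b_k,\kappa_k$ lie in $[0,1]$. Hence $0\le z\le G(\bullet)+G'(\bullet)z\le G(\bullet+z)$. Proposition 1 gives $s_c=s_*$ for each of these methods and every admissible $g$. Under Smale's condition, their optimal constant is $3-2\sqrt2$. This is known for Halley's method [10], and here one calculation covers the whole table.

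**Example 3.** Two test problems from [4] illustrate the bounds.

For $x^3-a=0$ with $x_0=1$ and $0<a<1$, we have $s=(1-a)/3$ and $g(t)=t^2+t^3/3$. Thus $r=\sqrt2-1$ and $s_*=(4\sqrt2-5)/3$. NM and all methods in Table 1 converge with their full orders when $a>6-4\sqrt2\approx0.3431$. The closed-form criteria for NM reported in [4] require $a\ge0.4272$.

Next consider $v(t)=1+\int_0^1H(t,\zeta)v(\zeta)^3\,d\zeta$ in $C[0,1]$, where $H(t,\zeta)=\min\{t,\zeta\}-t\zeta$, and start at $x_0=1$. The linear integral operator has norm $1/8$, so $\|\mathcal L'(x_0)^{-1}\|\le8/5$. We may take $s=0.2$ and $g(t)=0.6t^2+0.2t^3$. Then $r=\sqrt{8/3}-1$ and $s_*\approx0.34186$. The methods of Ostrowski and Jarratt have order four, and (16) gives

$$\|x_n-x^*\|\le1.27\cdot0.586^{4^n}.$$

**Example 4.** Return to method (4), with $g(t)=t^2$ and $\beta\ne1$. Here $\hat x_1=\bullet+\beta[\bullet,\bullet]$, so $p=2$ and $c=|1-\beta|$. For $\beta=-7/2$, Theorem 3 gives $s_c\le2/9$, as claimed in Example 1.

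The same family shows that the ratio in (16) is sharp. Fix $\lambda\in(0,1)$, put $s=\lambda/\beta$, and let $\beta\to\infty$. Then $t_*(s)=(\lambda+o(1))/\beta$. At a point $x$, put $e=x^*-x$ and $B=F'(x)^{-1}A_2$. The Newton correction and the next error are

$$d=e-B(e,e),\qquad e^+=B(e,e)-\beta B(d,d).$$

If $\|e\|\le t_*(s)$, then $F'(x)$ is invertible and $\|B\|\le(1-4t_*(s))^{-1}$. Hence $\|e^+\|\le(1+o(1))\beta\|e\|^2\le\|e\|$ for large $\beta$, and no breakdown occurs. Since $\lambda$ was arbitrary and $cs_c\le1$, it follows that $cs_c\to1$. By Theorem 3(ii),

$$(1-o(1))\,s/s_c\le\theta(s)\le s/s_c,$$

uniformly for $s<s_c$. Thus no smaller function of $s/s_c$ bounds the ratio for all methods.

**Example 5.** The bound (15) does not extend to real operators under the center-Lipschitz and Lipschitz conditions of [4]. Suppose that $F'$ is Lipschitz, $\|F'(x)-I\|\le\|x\|$, and $\|F(0)\|\le s\le s_0=1/10$. The Newton iterates satisfy

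$$\|x_{n+1}\|\le\frac{s+\frac32\|x_n\|^2}{1-\|x_n\|}.$$

They are therefore defined and bounded by $1/5$ in every Banach space, whatever the Lipschitz constant.

Fix $s<s_0$. Choose a smooth function $\psi$ supported in $(s/2,3s/2)$ and equal to one on $[3s/4,5s/4]$. For small $\eta>0$, put $x^*=s-\eta$ and

$$F(x)=x-s+\eta\,\psi(x)\bigl(1+|x-x^*|^{3/2}\bigr).$$

The center condition holds. The errors $e_n=x_n-x^*$ satisfy $e_1=\eta$ and $e_{n+1}=\eta e_n^{3/2}/(2+3\eta e_n^{1/2})$. Their order is $3/2$, so $e_n>\frac25(s/s_0)^{2^n}$ for some $n$.

Now smooth $|t|^{3/2}$ inside $|t|<e_n$, keeping the value zero at the origin and the derivative bounded by two. Then $F'$ becomes Lipschitz and the center condition persists. The zero and the first $n$ iterates are unchanged, so the analogue of (15) fails.

## 5. Conclusions

Under (H1) and (H2), the single operator (7) attains the worst-case error of every scheme at every step. For a stationary method (5) of order $p\ge2$, one threshold separates breakdown from convergence of order $p$, and the ratio is at most $s/s_c$. For rational majorants, finitely many polynomial inequalities determine this threshold to any prescribed accuracy.

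Optimality here refers to the class of all Banach spaces. A fixed dimension or a Hilbert norm may allow weaker criteria. The calculation of $\sigma_n$ involves a number of trees that is exponential in $p^n$, and no claim of efficiency is made. The optimal criterion for a general method under Lipschitz conditions alone is not determined here.
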